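# The Exact Price of Discounting in Safe Continuing Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Safety requirements in reinforcement learning are commonly imposed on a discounted risk, whereas a system that is never restarted is judged by the fraction of time it spends in unsafe states. Existing comparisons between the two carry an additive error that is much larger than the risks of interest. In this paper, we determine their exact worst-case relation. Let $\Delta$ bound the total variation distance between discounted occupation measures started from different states, and let $q=1/(1-\Delta)$. A policy with discounted risk $\epsilon$ has runtime risk at most $(q\epsilon)^{1/q}$. A policy that minimizes the discounted risk has a runtime risk $p$ satisfying $p^q+(1-p^\star)^q\le1$, where $p^\star$ is the least runtime risk of any policy. Both bounds are tight at every point, and they give a sharp threshold for primal-dual learning without restarts. A risk budget $\delta$ is met almost surely if $\delta^q+(1-p^\star)^q>1$. Under the reverse inequality, there are environments in which it is almost surely exceeded although safe operation is possible.

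## I. Introduction

Physical systems controlled by learned policies must keep unsafe events rare throughout their operation. When no model is available, a standard way to pursue this goal is to solve a constrained Markov decision process (MDP) by primal-dual reinforcement learning (RL) [2], [3]. The constraint is typically a discounted count of unsafe visits from a fixed initial state. Keeping this count below $\epsilon$ certifies safety over a time window of order $\log(1/\epsilon)$ [4]. When failure can be avoided altogether, a large enough penalty yields safety for all time [5]. Under persistent disturbances, however, some risk always remains.

The situation is more delicate when the system cannot be restarted. Calvo-Fullana, Chamon, and Paternain [1] proposed evaluating the primal and dual gradients at whichever state the agent currently occupies. They showed that these are improvement directions as long as the total variation distance $\Delta$ between occupation measures is small enough, and suggested that a convergence guarantee should follow. Their experiment reports a different quantity, namely the fraction of time that the agent is safe. This raises the question studied here: *for a given $\Delta$, how much runtime safety can a discounted learner deliver?*

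Known comparisons between discounted and average criteria give only an additive answer. This is true of the classical bounds [6], [7], of the reductions based on mixing times and bias spans [8]–[10], and of recent estimates of distribution mismatch [11]. In the present setting, they say that the two risks differ by at most $\Delta$ [9, Lemma 6]. That is uninformative for the values considered in [1], where $\Delta=0.5$ serves as an illustration and the tolerated risk is $0.01$.

This work gives the exact answer. We prove an interpolation inequality between the stationary mean of a cost and the extreme values of its value function (Section III). It shows that discounting loses a fraction $\Delta$ of the *exponent* of a small risk. For ergodic systems, it extends the certified window of [4] from logarithmic to polynomial in $1/\epsilon$. It also determines the worst-case average cost of a discount-optimal policy. We then show that this worst case is the threshold for learning without restarts to be safe (Section IV), and construct environments that attain the bounds (Section V). The closest work in spirit concerns hitting times of large sets [12], [13]. In particular, our extremal environments resemble the L-shaped chains of Griffiths, Kang, Oliveira, and Patel [13].

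## II. Problem Formulation

Consider an MDP with finite state and action sets $\mathcal S$ and $\mathcal A$, transition matrices $P_a$, reward $r$, and discount factor $\gamma\in(0,1)$. Let $c$ be the indicator of a nonempty set of unsafe states. Policies are stationary and may be randomized. We assume that the MDP is ergodic, by which we mean only that the transition matrix $P_\pi$ of every policy is irreducible. Its stationary distribution is $\mathfrak p_\pi$. For a measure $\mu$ and a function $f$, we write $\mu(f)=\sum_s\mu(s)f(s)$.

The discounted occupation measure $\rho_z$ from state $z$ is row $z$ of the stochastic matrix

$$R_\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t. \tag{1}$$

The entries of $R_\pi$ are positive and continuous in $\pi$, so they are bounded below by some $\rho_{\min}>0$. Hence there is always a $\Delta\in(0,1)$ such that

$$\|\rho_z-\rho_{z'}\|_{\mathrm{TV}}=\max_{A\subseteq\mathcal S}\,[\rho_z(A)-\rho_{z'}(A)]\le\Delta\quad\text{for all } z,z',\pi. \tag{2}$$

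We fix such a $\Delta$ and set $q=1/(1-\Delta)$. None of our risk bounds depends on $\rho_{\min}$ or on the number of states.

**Definition 1.** The *discounted risk* of $\pi$ is the function $u_\pi=R_\pi c$, and its *runtime risk* is the number $p_\pi=\mathfrak p_\pi(c)$. Let $u^\star(z)=\min_\pi u_\pi(z)$ and $p^\star=\min_\pi p_\pi$. A policy is *$\gamma$-safest* if $u_\pi=u^\star$.

Such policies exist by discounted dynamic programming [14, Ch. 6]. Let $V_z(\pi)$ be the discounted reward from $z$. Up to normalization, the constrained problem of [1] with risk budget $\delta\in(0,1)$ is

$$\underset{\pi}{\text{maximize}}\ \ V_{s_0}(\pi)\qquad\text{subject to}\ \ u_\pi(s_0)\le\delta. \tag{3}$$

Its Lagrangian from state $z$ is $\mathcal L_z(\pi,\lambda)=V_z(\pi)-\lambda(u_\pi(z)-\delta)$. We study the method of [1] in the following form, with one rollout per iteration.

> **Algorithm 1** (primal-dual learning without restarts). Given $z_0=s_0$, $\pi_0$, $\lambda_0\ge0$, and a step size $\eta>0$, repeat for $k=0,1,\dots$
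>
> 1. Draw $T_k$ with $\mathbb P(T_k=t)=(1-\gamma)\gamma^t$, $t\ge0$. Run $\pi_k$ from $z_k$ for $T_k$ steps, reaching $z_{k+1}$.
> 2. Compute $\pi_{k+1}$ by a primal update for $\mathcal L_{z_k}(\cdot,\lambda_k)$.
> 3. Set $\lambda_{k+1}=[\lambda_k+\eta(\hat u_k-\delta)]_+$.

We allow two versions, in which $\hat u_k$ is the exact value $u_{\pi_k}(z_k)$ or its unbiased sample $c(z_{k+1})$. The primal update is specified in Section IV. Performance is measured by the frequency of unsafe states along the single trajectory,

$$\bar c_t=\frac1t\sum_{l<t}c(s_l).$$

Since $\mathfrak p_\pi R_\pi=\mathfrak p_\pi$, we have $\mathfrak p_\pi(u_\pi)=p_\pi$. Thus, without restarts, the dual variable reacts to the runtime risk. Increasing it, however, only drives the policy towards a lower discounted risk. We next quantify how far apart the two can be.

## III. From Discounted to Runtime Risk

Our bounds derive from one inequality. We omit the policy from the notation when it is fixed.

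**Theorem 1.** *Let $f\ge0$ and $u=Rf$. For every state $z$, integer $k\ge0$, and $w\in[0,1]$,*

$$w^\Delta\,(R^ku)(z)\le(1-w)\,u(z)+w\max u. \tag{4}$$

*Consequently,*

$$w^\Delta\,\mathfrak p(f)\le(1-w)\min u+w\max u. \tag{5}$$

The quantity $(R^ku)(z)$ is the mean value that the agent observes after $k$ rollouts without a restart. Taking $w=1$ recovers the additive bound. Smaller values of $w$ move the weight onto the best state, so that a small value at a single state controls the whole future.

*Proof.* We first show that the agent seldom visits states whose value is much larger than the initial one.

**Lemma 1.** *Let $f\ge0$, $u=Rf$, and $A_v=\{s:u(s)>u(z)+v\}$ for $v>0$. Then $\rho_z(A_v)\le\Delta\,u(z)/v$.*

*Proof of Lemma 1.* We may assume that $A_v$ is nonempty. Let $H$ be its hitting time from $z$ and let $\chi=\mathbb E[\gamma^H]$. The strong Markov property and $f\ge0$ give

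$$u(z)\ge\mathbb E[\gamma^Hu(s_H)]\ge\chi\,(u(z)+v).$$

Hence $\chi<1$ and $\chi/(1-\chi)\le u(z)/v$. There are no visits to $A_v$ before time $H$, so by (2),

$$\rho_z(A_v)=\mathbb E[\gamma^H\rho_{s_H}(A_v)]\le\chi\,(\rho_z(A_v)+\Delta).$$

Therefore $\rho_z(A_v)\le\Delta\chi/(1-\chi)\le\Delta u(z)/v$. ∎

We prove (4) by induction on $k$, simultaneously for all $f$ and $w$. For $k=0$, the left side is at most $u(z)$ and the right side is at least $u(z)$. Suppose that (4) holds for $k$. Applying it to the indicator of a set $A$ and using (2), we get

$$R^{k+1}(z,A)\le\tilde w^{-\Delta}\big(\rho_z(A)+\tilde w\Delta\big)\quad\text{for all }\tilde w\in(0,1]. \tag{6}$$

Now fix $f$ and $w$, and write $\epsilon=u(z)$ and $W=\max u-\epsilon$. The claim is immediate if $w=0$ or $W=0$, so let both be positive. Since $u\le\epsilon+\int_0^W\mathbf 1_{A_v}\,dv$ pointwise, and probabilities are at most one,

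$$(R^{k+1}u)(z)\le\epsilon+wW+\int_{wW}^WR^{k+1}(z,A_v)\,dv. \tag{7}$$

For $v\ge wW$, use (6) with $\tilde w=wW/v$ and then Lemma 1. This gives

$$R^{k+1}(z,A_v)\le\Big(\frac v{wW}\Big)^{\Delta}\,\frac{\Delta(\epsilon+wW)}{v}.$$

The integral of this bound over $[wW,W]$ equals $(\epsilon+wW)(w^{-\Delta}-1)$. Thus the right side of (7) is at most $w^{-\Delta}(\epsilon+wW)$, which is (4) for $k+1$.

Finally, $R$ is a positive stochastic matrix with stationary distribution $\mathfrak p$, so $(R^ku)(z)\to\mathfrak p(u)=\mathfrak p(f)$. Choosing $z$ to minimize $u$ yields (5). ∎

The first consequence describes what the constraint in (3) certifies.

**Corollary 1.** *If $u_\pi(s_0)\le\epsilon$, then*

$$p_\pi\le(q\epsilon)^{1/q}. \tag{8}$$

*Moreover, for every integer $T\ge1/(1-\gamma)$, the probability that $\pi$, started from $s_0$, visits an unsafe state before time $T$ is at most $eT(q\epsilon)^{1/q}$.*

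*Proof.* We may assume $q\epsilon\le1$. By (2), $\max u\le u(s_0)+\Delta$. For $w=q\epsilon$, the right side of (4) is therefore at most $\epsilon+w\Delta=w$. Hence $(R^kc)(s_0)\le(q\epsilon)^{1/q}$ for all $k\ge1$, and (8) follows in the limit.

Let $R'$ be the matrix (1) for the discount factor $\gamma'=1-1/T\ge\gamma$. Summing a geometric series shows that

$$R'=\sum_{k\ge1}x(1-x)^{k-1}R^k,\qquad x=\frac{\gamma(1-\gamma')}{\gamma'(1-\gamma)}\in(0,1].$$

Thus $(R'c)(s_0)\le(q\epsilon)^{1/q}$. Since $(\gamma')^t\ge1/e$ for $t<T$, the expected number of unsafe visits before time $T$ is at most $eT(R'c)(s_0)$. ∎

The corresponding bound in [4, Theorem 2], which needs no ergodicity, is $\gamma^{-T}\epsilon/(1-\gamma)$. Corollary 1 replaces exponential growth in $T$ by linear growth, and so certifies a window of order $\epsilon^{-(1-\Delta)}$. Under geometric mixing, some power law can also be obtained by discarding the initial terms of (1). That argument does not give (8), and it is unavailable under (2) alone, which allows periodic chains.

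We now compare the policy that is best for the discounted criterion with the one that is best at runtime.

**Theorem 2.** *Every $\gamma$-safest policy $\pi$ satisfies*

$$p_\pi^{\,q}+(1-p^\star)^q\le1. \tag{9}$$

For small risks, (9) is essentially $p_\pi\le(qp^\star)^{1-\Delta}$. For fixed $p^\star$ and small $\Delta$, the permitted excess $p_\pi-p^\star$ is, to first order, $\Delta$ times the binary entropy of $p^\star$ in nats. The proof applies without change to any cost $c(s,a)\in[0,1]$, so (9) is also a reduction from average-cost to discounted MDPs.

*Proof.* Let $\sigma$ attain $p^\star$, and let $\underline u$ and $\overline u$ be the minimum and maximum of $u_\sigma$. Since $u_\pi\le u_\sigma$, applying (5) to $\pi$ gives

$$w^\Delta p_\pi\le(1-w)\underline u+w\overline u.$$

Applying (5) to $\sigma$, with $f=1-c$ and weight $1-w$, gives

$$(1-w)^\Delta(1-p^\star)\le w(1-\overline u)+(1-w)(1-\underline u).$$

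The right sides add up to one, so

$$w^\Delta p_\pi+(1-w)^\Delta(1-p^\star)\le1\quad\text{for all }w\in[0,1]. \tag{10}$$

Let $Z$ be the left side of (9) and take $w=p_\pi^q/Z$. Since $q\Delta+1=q$, (10) becomes $Z^{1-\Delta}\le1$. ∎

Theorem 2 also indicates how to choose $\gamma$. Let $\tau$ be the worst-case mixing time to accuracy $1/4$. Two rows of $P_\pi^t$ are within $2^{-\lfloor t/\tau\rfloor}$ in total variation [15, Ch. 4], so the distances in (2) are at most $2\tau(1-\gamma)$. Since $q^{1/q}\le e^\Delta$, (9) gives $p_\pi/p^\star\le(e/p^\star)^\Delta$. Therefore

$$\frac1{1-\gamma}\ge2\tau\log_2\frac e{p^\star}\quad\Longrightarrow\quad p_\pi\le2p^\star. \tag{11}$$

The additive reductions need a horizon of order $\tau/p^\star$ for this conclusion [8]. Those in [9], [10] cover more general MDPs and replace $\tau$ by a bias span, but retain the factor $1/p^\star$.

The bounds (8) and (9) depend only on $\Delta$. The next two propositions show what is gained by also knowing $\gamma$, or by knowing that the chain is reversible. For $\Delta>1-\gamma$, define $\beta,\alpha\in(0,1)$ by

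$$\Delta=\frac{1-\gamma}{1-\gamma\beta},\qquad\alpha=\frac{\log\beta}{\log(\gamma\beta)}. \tag{12}$$

**Proposition 1.** *If $\Delta>1-\gamma$, then $p_\pi\le C\,u_\pi(z)^\alpha$ for all $\pi$ and $z$, where $C$ depends only on $\gamma$ and $\Delta$.*

*Proof.* Let $\mu_n=(\mathfrak p-\gamma^{-n}\rho_z)_+$ and let $B_n$ be its support. The sets $B_n$ decrease and satisfy $\rho_z(B_n)\le\gamma^n$. From $\mathfrak pP=\mathfrak p$ and $\rho_z\ge\gamma\rho_zP$, we get $\mu_{n+1}\le\mu_nP$.

Let $g_n(y)$ be the expected discounted number of steps that the chain started at $y$ spends in $B_n$ before first being outside it. Then $g_n=1+\gamma Pg_n$ on $B_n$. Also, by (2), $g_{n+1}\le g_n\le(\Delta+\gamma^n)/(1-\gamma)$. Hence $Pg_n\le\beta_ng_n$ on $B_n$, where

$$\beta_n=\frac1\gamma\Big(1-\frac{1-\gamma}{\Delta+\gamma^n}\Big)\le\beta+\frac{(1-\gamma)\gamma^{n-1}}{\Delta^2}.$$

It follows that $\mu_{n+1}(g_{n+1})\le\mu_n(Pg_n)\le\beta_n\mu_n(g_n)$. Using $\mu_0(g_0)\le1/(1-\gamma)$, we obtain

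$$\mu_n(\mathcal S)\le\mu_n(g_n)\le C_0\beta^n,\qquad C_0=\frac{\exp(1/(\gamma\beta\Delta^2))}{1-\gamma}.$$

Thus $p_\pi\le\gamma^{-n}u_\pi(z)+C_0\beta^n$. Choose $n$ with $(\gamma\beta)^{n+1}<u_\pi(z)\le(\gamma\beta)^n$. Then $p_\pi\le(1+C_0)\beta^n\le(1+C_0)\beta^{-1}u_\pi(z)^\alpha$. ∎

Section V shows that $\alpha$ is the best exponent for each such pair $(\gamma,\Delta)$. It tends to $1-\Delta$ as $\gamma\to1$, and the gain is small in practice. For $\gamma=0.95$ and $\Delta=0.5$, we have $\alpha\approx0.513$. Reversibility, which is assumed in [1, Proposition 3], has a much stronger effect.

**Proposition 2.** *If $P_\pi$ is reversible, then $p_\pi\le\big(\frac{1+\Delta}{1-\Delta}\big)^2u_\pi(z)$ for all $z$.*

*Proof.* Let $\vartheta=(1-\Delta)/(1+\Delta)$ and $h=\rho_z/\mathfrak p$. It suffices to show $h\ge\vartheta^2$. Reversibility gives $h(y)=\rho_y(z)/\mathfrak p(z)$, so $h=Rf$ for a function $f\ge0$.

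Let $A=\{h>\vartheta\}$. Since $\mathfrak p$ is a mixture of rows of $R$,

$$\rho_z(A^c)\le\vartheta\,\mathfrak p(A^c)\le\vartheta\,(\rho_z(A^c)+\Delta).$$

Hence $\rho_z(A^c)\le(1-\Delta)/2$, and (2) gives $\rho_y(A)\ge(1-\Delta)/2$ for every $y$. If $h(y)<\vartheta$, Lemma 1 with initial state $y$ yields $(1-\Delta)/2\le\Delta h(y)/(\vartheta-h(y))$. This rearranges to $h(y)\ge\vartheta^2$. ∎

Proposition 2 is a discounted counterpart of the classical comparison between separation and total variation for reversible chains [15]. It shows that the loss in the exponent requires irreversible dynamics.

## IV. Safety Without Restarts

The previous bounds concern a fixed policy, whereas Algorithm 1 may change its policy abruptly and indefinitely. To analyze it, we ask only that the primal update obey a large multiplier. Write $d_k=\|u_{\pi_k}-u^\star\|_\infty$.

**Definition 2.** The primal update is *responsive* if, almost surely, $d_k\to0$ along every subsequence on which $\lambda_k\to\infty$.

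Proposition 3 below verifies this property for projected policy gradient. Let $p^-$ and $p^+$ be the smallest and largest runtime risks among $\gamma$-safest policies. They coincide when that policy is unique.

**Theorem 3.** *Run Algorithm 1 with a responsive primal update and any reward, step size, and initialization. Almost surely:*

*(i) If $\delta>p^+$, then $\limsup_t\bar c_t\le\delta$.*

*(ii) If $\delta<p^-$, then $\lambda_k\to\infty$ and $\liminf_t\bar c_t\ge p^->\delta$.*

*In particular, case (i) applies whenever*

$$\delta^q+(1-p^\star)^q>1\qquad\text{or}\qquad u^\star(s_0)<\delta^q/q. \tag{13}$$

The second condition in (13) takes the place of Slater's condition $u^\star(s_0)<\delta$. For $\Delta=0.5$ and $\delta=0.01$, it asks that (3) remain strictly feasible with a budget of $5\times10^{-5}$. In case (ii), starting from a safe policy does not help. An unlucky stretch of rollouts eventually raises the multiplier enough to select a nearly $\gamma$-safest policy, whose runtime risk then raises the multiplier further.

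*Proof.* The last assertion follows from Theorem 2 and Corollary 1. For (i) and (ii), we use potentials that work for all policies at once.

**Lemma 2.** *There are functions $h^+,h^-$ and a constant $M$ such that every policy $\pi$ satisfies*

$$u_\pi+R_\pi h^+-h^+\le p^++M\|u_\pi-u^\star\|_\infty,$$

$$u_\pi+R_\pi h^--h^-\ge p^--M\|u_\pi-u^\star\|_\infty.$$

*Proof of Lemma 2.* Let $D(s,a)=(1-\gamma)c(s)+\gamma(P_au^\star)(s)-u^\star(s)$, which is nonnegative by Bellman's equation. Its average $D_\pi$ under $\pi$ satisfies $R_\pi D_\pi=(1-\gamma)(u_\pi-u^\star)$. Thus the $\gamma$-safest policies are exactly those that use only actions with $D=0$.

The MDP restricted to these actions is ergodic, so its average-reward optimality equation has a solution [14, Sec. 8.4]. That is, some function $g$ satisfies

$$\max_{a:\,D(s,a)=0}\,[c+P_ag-g](s)=p^+\quad\text{for all }s.$$

There are finitely many state-action pairs. Hence, for $M$ large, $[c+P_ag-g](s)\le p^++MD(s,a)$ for all of them. Average over $\pi$, multiply by $R_\pi$, and use $\gamma R_\pi(P_\pi-I)=(1-\gamma)(R_\pi-I)$. This gives the first inequality with $h^+=(1-\gamma)g/\gamma$. Minimizing instead of maximizing gives the second. ∎

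Let $\mathcal F_k$ be the history before rollout $k$. Let $N_k$ count the unsafe states among the $T_k$ states at which the agent acts during that rollout. Then

$$\mathbb E[N_k\mid\mathcal F_k]=\frac\gamma{1-\gamma}\,\mathbb E[\hat u_k\mid\mathcal F_k],\qquad\mathbb E[T_k\mid\mathcal F_k]=\frac\gamma{1-\gamma}.$$

These variables have uniformly bounded second moments. By the strong law for martingales, and since $T_k/k\to0$, the sequence $\bar c_t$ almost surely has the same upper and lower limits as $K^{-1}\sum_{k<K}\hat u_k$.

Take $h=h^+$ in case (i) and $h=h^-$ in case (ii). Define the bounded sequence $b_k=(u_{\pi_k}+R_{\pi_k}h-h)(z_k)$. Let $S_k$ be the martingale with $S_0=0$ whose increments are $\hat u_k+h(z_{k+1})$ minus their conditional means. Its increments are bounded, so $\max_{n\le K}|S_n|=o(K)$ almost surely. For $j\le K$,

$$\sum_{k=j}^{K-1}(\hat u_k-\delta)=\sum_{k=j}^{K-1}(b_k-\delta)+h(z_j)-h(z_K)+S_K-S_j. \tag{14}$$

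*Case (i).* By Lemma 2 and responsiveness, there is almost surely a finite $\Lambda>\lambda_0$ such that $b_k\le\delta$ whenever $\lambda_k\ge\Lambda$. If $\lambda_K\ge\Lambda$, let $j<K$ be the last index with $\lambda_j<\Lambda$. The projection is inactive in steps $j,\dots,K-1$, so (14) gives

$$\lambda_K\le\Lambda+\eta\Big(|b_j|+2\|h\|_\infty+2\max_{n\le K}|S_n|\Big).$$

Thus $\lambda_K=o(K)$. As in other analyses of dual dynamics, such as [16], feasibility now follows from $\sum_{k<K}(\hat u_k-\delta)\le\lambda_K/\eta$.

*Case (ii).* Let $\kappa=(p^--\delta)/3$. There is almost surely a finite $\Lambda$ such that $b_k\ge\delta+2\kappa$ whenever $\lambda_k\ge\Lambda$. Call an index $j$ *good* if

$$S_K-S_j\ge-C-\kappa(K-j)\quad\text{for all }K\ge j.$$

By Azuma's inequality and a union bound, we can fix a deterministic $C$ such that every $j$ is good with probability at least $1/2$ given $\mathcal F_j$.

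There is a state $y$ such that $z_k=z_{k+1}=y$ implies $\hat u_k\ge p^-$. In the sampled version, take any unsafe state. In the exact version, take a maximizer of $u^\star$, noting that $p^-$ is an average of $u^\star$. Each rollout ends at $y$ with conditional probability at least $\rho_{\min}$.

For an integer $N\ge1$, let $E_N$ be the event that some good $j$ has $\lambda_j\ge N$. If $n+1$ consecutive rollouts end at $y$, where $n=\lceil N/(3\kappa\eta)\rceil$, then the multiplier reaches $N$. Hence $\mathbb P(E_N\mid\mathcal F_i)\ge\rho_{\min}^{n+1}/2$ for every $i$. Lévy's zero-one law gives $\mathbb P(E_N)=1$ for all $N$.

We can therefore almost surely find a good $j$ with $\lambda_j\ge\Lambda+\eta(C+2\|h\|_\infty)$. The projection can only increase the multiplier, so induction on $K$ using (14) gives

$$\lambda_K\ge\Lambda+\eta\kappa(K-j)\quad\text{for all }K\ge j.$$

Thus $\lambda_k\to\infty$ and $d_k\to0$. Lemma 2 gives $\liminf_kb_k\ge p^-$, and (14) with $j=0$ completes the proof. ∎

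It remains to check responsiveness. We parametrize the policy by its action probabilities and let $\operatorname{Proj}$ be the Euclidean projection onto the set of policies.

**Proposition 3.** *For any $\eta_\pi>0$, the update*

$$\pi_{k+1}=\operatorname{Proj}\big[\pi_k+\eta_\pi\nabla_\pi\mathcal L_{z_k}(\pi_k,\lambda_k)+(1+\lambda_k)\xi_k\big]+\xi_k'$$

*is responsive, provided that the iterates are policies and that the errors $\xi_k,\xi_k'$ tend to zero almost surely.*

*Proof.* We use the known fact that a long gradient step approximates policy iteration [17]. Let $Q_\pi(s,a)=(1-\gamma)c(s)+\gamma(P_au_\pi)(s)$. The policy gradient theorem gives

$$\frac{\partial u_\pi(z)}{\partial\pi(a|s)}=\frac{\rho_z(s)\,Q_\pi(s,a)}{1-\gamma},$$

up to a term independent of $a$ that does not affect the projection. The gradient of $V_z$ is uniformly bounded.

For a probability vector $x$, the projection of $x+y$ maximizes $\langle y,x'\rangle-\|x'-x\|^2/2$ over the simplex. Its inner product with $y$ is therefore at least $\max_ay_a-1$. Apply this at each state, divide by $\eta_\pi\lambda_k\rho_{z_k}(s)/(1-\gamma)$, and use $\rho_{z_k}(s)\ge\rho_{\min}$. For $\lambda_k\ge1$, we get

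$$\sum_a\pi_{k+1}(a|s)Q_{\pi_k}(s,a)\le\min_aQ_{\pi_k}(s,a)+\zeta_k,\qquad\zeta_k=O\big(\lambda_k^{-1}+\|\xi_k\|+\|\xi_k'\|\big).$$

Since $\min_aQ_{\pi_k}\le u_{\pi_k}$, iterating the Bellman operator of $\pi_{k+1}$ gives $u_{\pi_{k+1}}\le u_{\pi_k}+\zeta_k/(1-\gamma)$. Applying that operator once more gives $u_{\pi_{k+1}}\le\min_aQ_{\pi_k}+\zeta_k/(1-\gamma)$. Hence

$$d_{k+1}\le\gamma d_k+\zeta_k/(1-\gamma).$$

The multiplier changes by at most $\eta$ per step. If $\lambda_k\to\infty$ along a subsequence, then so do $\lambda_{k-1},\dots,\lambda_{k-n}$ for each fixed $n$. Along that subsequence, $\limsup d_k\le\gamma^n$ for every $n$. ∎

The error terms allow the model to be unknown. For instance, mix $\pi_k$ with the uniform policy with weight $1/(k+1)$. In each rollout, the agent acts at any given state with probability at least $\gamma\rho_{\min}$. By the conditional Borel–Cantelli lemma, every state-action pair is then tried infinitely often. The empirical model converges, so gradients computed from it satisfy the hypothesis of Proposition 3.

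Theorem 3 concerns safety and does not assert that the iterates converge. Corollary 1 does, however, bound the reward at any equilibrium. Suppose that $\pi$ maximizes $\mathcal L_{s_0}(\cdot,\lambda)$ and that $\lambda(p_\pi-\delta)=0$. Then $V_{s_0}(\pi)$ is at least the value of every policy $\sigma$ that is feasible for (3) with budget $\delta^q/q$. This is clear if $\lambda=0$. Otherwise $p_\pi=\delta$, so (8) gives $u_\pi(s_0)\ge u_\sigma(s_0)$, and comparing the Lagrangians proves the claim.

## V. Worst-Case Environments

We now show that a navigation problem with a single decision attains (8) and (9) simultaneously.

**Theorem 4.** *Fix $\Delta,x\in(0,1)$. For every $\gamma$ close to one, there is an ergodic MDP satisfying (2) with a unique $\gamma$-safest policy $\pi$ and a policy $\sigma$ attaining $p^\star$ such that, as $\gamma\to1$,*

$$p_\pi\to x^{1/q},\qquad p_\sigma\to1-(1-x)^{1/q},\qquad u_\pi(s_0),\,u_\sigma(s_0)\to x/q.$$

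In this environment, the agent can accept a short unsafe episode now or postpone a longer one. Discounting makes it prefer the latter.

*Proof.* The only decision is taken at a safe junction $o$.

- Under $\pi$, the agent *coasts* through states $1,\dots,L$ and stays at $L$. Among these, only $L$ is unsafe.
- Under $\sigma$, it *brakes*, passes through $m$ other states that are all unsafe, and then stays at the safe state $s_0$.

Let $F$ be the transition matrix of this nominal motion under a given policy. At each step, with probability $1-\beta$, a disturbance instead moves the agent to a state drawn from a distribution $\nu$. Here $\beta$ is given by (12). Thus $P=\beta F+(1-\beta)\mathbf 1\nu$.

Write $\omega=\gamma\beta$ and $J_f=\sum_t\omega^tF^tf$. Substituting into $Rf=(1-\gamma)f+\gamma PRf$ and $\mathfrak p=\mathfrak pP$ verifies that

$$Rf=(1-\gamma)J_f+\gamma(1-\beta)\,\nu(J_f),\qquad\mathfrak p=(1-\beta)\sum_{t\ge0}\beta^t\nu F^t. \tag{15}$$

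For $0\le f\le1$, the first term of $Rf$ lies in $[0,\Delta]$ and the second is constant. Hence (2) holds for every policy and every $\nu$.

The nominal motion never enters $o$, so $J_c$ depends on the policy only at $o$. There it is affine in the probability of braking. It equals $\omega^L/(1-\omega)$ under $\pi$ and $\omega(1-\omega^m)/(1-\omega)$ under $\sigma$. Once $\omega>x$, let $L$ and $m$ be the least positive integers with

$$\omega^L<x<\omega(1-\omega^m).$$

Then $\pi$ is the unique $\gamma$-safest policy, for every $\nu$.

Take $\nu$ to be the point mass at $o$. Since $J_c(s_0)=0$ and $\gamma(1-\beta)/(1-\omega)=1/q$, (15) gives

$$p_\pi=\beta^L,\quad p_\sigma=\beta(1-\beta^m),\quad u_\pi(s_0)=\frac{\omega^L}q,\quad u_\sigma(s_0)=\frac{\omega(1-\omega^m)}q. \tag{16}$$

As $\gamma\to1$, we have $1-\omega=(1-\gamma)/\Delta\to0$, so $\omega^L\to x$ and $\omega^m\to1-x$. Also $\beta=\omega^\alpha$ with $\alpha=1-\log\gamma/\log\omega\to1/q$. The stated limits follow.

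To make the MDP ergodic, mix $\nu$ with the uniform distribution, using a weight small enough that the four quantities in (16) change by at most $1-\gamma$. Finally, the runtime risk is affine in the probability of braking, and $x^{1/q}+(1-x)^{1/q}>1$. Hence $p^\star=p_\sigma$ for $\gamma$ close to one. ∎

As $x$ varies, Theorem 4 traces out the equality cases of (8) and (9). Combined with Theorem 3(ii), it shows that neither condition in (13) can be relaxed beyond its boundary.

- If $0<p<\delta$ and $\delta^q+(1-p)^q<1$, choose $\delta^q<x<1-(1-p)^q$. The resulting environment has $p^\star<p$.
- If $\epsilon>\delta^q/q$, choose $\delta^q<x<\min\{q\epsilon,\delta\}$. Then $\sigma$ has discounted risk below $\epsilon$ and runtime risk below $\delta$.

In both cases $p^->\delta$ for $\gamma$ close to one, so every responsive learner almost surely exceeds its budget. In particular, strict feasibility of (3) does not keep the multiplier bounded for any $\Delta>0$.

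The construction also settles the two remaining tightness claims. For fixed $\gamma$, (16) gives $p_\pi=(q\,u_\pi(s_0))^\alpha$ for every $L$, so the exponent in Proposition 1 cannot be raised. For (11), note that $\tau\le\lceil\log4/\log(1/\beta)\rceil$, so $(1-\gamma)\tau\le3\Delta$ when $\Delta\le1/2$ and $\gamma$ is close to one. Given $p\le1/16$, take $\Delta=2/\log_2(1/p)$ and $x=1-(1-p)^q$. Then $p^\star\to p$ and the limit of $p_\pi$ is at least $p^{1-\Delta}=4p$, although the horizon is at least $\tau\log_2(1/p)/6$. The logarithm in (11) is therefore necessary.

The effect is already visible for $\gamma=0.95$, $\Delta=0.5$, and $\delta=0.01$, where $\beta=18/19$ and $\omega=0.9$. Take $L=56$ and $m=1$. Let braking pass through its unsafe state with probability $0.04$ and lead directly to $s_0$ otherwise. Evaluating (15) with $\nu$ concentrated at $o$ gives the following values, which a small uniform component perturbs arbitrarily little.

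| Policy | Discounted risk from $s_0$ | Runtime risk |
|---|---|---|
| Brake | 0.0018 | 0.0020 |
| Coast | 0.0014 | 0.0484 |

Every policy satisfies the constraint in (3) by a factor of five, and braking also meets the budget at runtime. Nevertheless, Algorithm 1 almost surely ends up unsafe about $4.8\%$ of the time.

## VI. Conclusions

We have determined how much runtime safety is lost to discounting, as an exact function of the distance between occupation measures. A small risk can be raised to the power $1-\Delta$, while reversible dynamics lose only a constant factor. The same relation gives the threshold at which primal-dual learning without restarts is guaranteed to meet its risk budget. The learning guarantee is asymptotic, and it covers finite ergodic MDPs with one constraint and a responsive primal update. We have not established responsiveness for restricted parametrizations, such as the radial basis policies used in [1].
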